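# The depth of up-set inequalities for the Min-up/Min-down Unit Commitment polytope

Claude

*Autonomous unpublished manuscript*

**Abstract** In the Min-up/min-down Unit Commitment Problem (MUCP), the *rank* of a set of units is the least number of them that must be up at a given time. It is the right-hand side of the up-set inequalities of Bendotti, Fouilhoux and Rottner, and it is NP-hard to compute. We ask how deeply these inequalities can cut the linear relaxation, and how well the rank can be approximated. We consider instances with $n$ units whose reserve always covers the largest unit. We prove that the depth is $O(\log^2 n)$, and that linear programming gives the rank within the same additive error. When initial conditions may hold units up, both results are optimal: depth $\Omega(\log^2 n)$ occurs, and it is NP-hard to distinguish rank $0$ from rank $\Omega(\log^2 n)$. For units of equal power, both thresholds become $\Theta(\log n)$. Without initial conditions, the depth is less than twice the number of distinct minimum down-times, and it can still be $\Omega(\log^{3/2}n/\sqrt{\log\log n})$.

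**Keywords** Unit Commitment Problem · Min-up/min-down · Polytope · Rank · Additive approximation

## 1 Introduction

A set $\mathcal N$ of $n$ units must cover a demand $D_t$ at each period of a horizon $\mathcal T=\{1,\dots,T\}$. Unit $i$ has a maximum power $P^i>0$, a minimum up-time $L^i<T$ and a minimum down-time $\ell^i<T$. Its *initial condition* holds it in status $e^i\in\{0,1\}$ during the first $\tau^i$ periods. An instance is *without initial conditions* if every $\tau^i$ is zero.

Let $x^i_t$ indicate that unit $i$ is up at $t$, and let $u^i_t$, $t\ge2$, indicate that it starts up at $t$. Following Bendotti et al (2018), the MUCP polytope is the convex hull of the binary solutions of

$$\sum_{s=t-L^i+1}^{t}u^i_s\le x^i_t\qquad i\in\mathcal N,\ L^i<t\le T\tag{1}$$

$$\sum_{s=t-\ell^i+1}^{t}u^i_s\le 1-x^i_{t-\ell^i}\qquad i\in\mathcal N,\ \ell^i<t\le T\tag{2}$$

$$u^i_t\ge x^i_t-x^i_{t-1}\qquad i\in\mathcal N,\ 1<t\le T\tag{3}$$

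$$x^i_t=e^i\qquad i\in\mathcal N,\ 1\le t\le\tau^i\tag{4}$$

$$\sum_{i\in\mathcal N}P^ix^i_t\ge D_t\qquad t\in\mathcal T.\tag{5}$$

We assume that a binary solution exists, and we denote by $Q$ the linear relaxation, with variables in $[0,1]$.

A binary solution of (1)–(4) for one unit is a *schedule*. In a schedule, each maximal up run (resp. down run) containing neither $1$ nor $T$ has at least $L^i$ (resp. $\ell^i$) periods. Rajan and Takriti (2005) prove that (1)–(3) and the trivial bounds define an integral polytope. Since (4) defines a face of it, a point of $Q$ assigns to each unit a convex combination of schedules.

For several units, Bendotti et al (2018) define the *rank* $\alpha_t(M)$ of $M\subseteq\mathcal N$ as the minimum of $\sum_{i\in M}x^i_t$ over the binary solutions. It gives the *up-set inequality*

$$\sum_{i\in M}x^i_t\ge\alpha_t(M).\tag{6}$$

They show by a reduction from the partition problem that the rank is NP-hard to compute. Their Branch & Cut algorithm therefore uses the *static rank* $\overline\alpha_t(M)$, which accounts only for the demand at $t$. Bendotti et al (2019) prove that unit commitment is strongly NP-hard. These results do not say how much is gained by using the true rank, or how much of that gain can be obtained efficiently.

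Let the *fractional rank* $\lambda_t(M)$ be the minimum of $\sum_{i\in M}x^i_t$ over $Q$. We call $\alpha_t(M)-\lambda_t(M)$ the *depth* of (6). It is the largest violation of (6) by a point of $Q$. The *reserve* at period $s$ is

$$r_s=\sum_{i:\ e^i=1\text{ or }s>\tau^i}P^i-D_s ,$$

and an instance is *reliable* if $r_s\ge\max_iP^i$ for all $s$. Without initial conditions, this is exactly the full-dimensionality assumption of Bendotti et al (2018, Theorem 1).

Computing the rank is related to unsplittable flow on a path with bags or time windows, where reliability is called the no-bottleneck assumption. Constant-factor approximations are known under that assumption (Chakaravarthy et al 2014) and for unit profits (Grandoni et al 2015). The general problem is APX-hard (Armbruster et al 2025). In our case all intervals share a period, and we obtain additive guarantees.

The closest additive results concern bin packing. Its configuration LP has a logarithmic upper bound on its gap (Hoberg and Rothvoss 2017), and OpenAI (2026) proves that the gap is unbounded. With three items per bin, Doron-Arad (2026) obtains gap and hardness $\Omega(\log^*n)$, and Ripatti (2026) obtains gap $\Omega(\sqrt{\log n/\log\log n})$.

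We borrow two ideas. Lemma 2 adapts the iterated rounding of Karmarkar and Karp (1982); see also Eisenbrand et al (2013), and Bertsekas et al (1983) for the count of fractional units. The tree of Lemma 4 is inspired by a hypergraph of Pálvölgyi (2010). Descents through a tree are also used to force congestion by Chuzhoy and Naor (2006), OpenAI (2026) and Ripatti (2026).

In this article, we show that for reliable instances with initial conditions, the worst-case depth is $\Theta(\log^2n)$. Unless P = NP, this is also the best additive error achievable in polynomial time. Section 2 expresses the rank as a packing problem. Section 3 proves the upper bound, Section 4 the matching lower bound, and Section 5 the hardness result. Section 6 treats instances without initial conditions, where our bounds in terms of $n$ do not match. Logarithms are in base 2 unless indicated, and time intervals are sets of integers.

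## 2 Fractional rank of unit subsets

Fix $M$ and $t$. A unit of $M$ with $\tau^i\ge t$ adds the same constant to $\alpha_t(M)$ and $\lambda_t(M)$, so we may assume there is none.

An *outage* of $i\in M$ is an interval $J$, with $t\in J\subseteq(\tau^i,T]$, such that $i$ has a schedule whose down periods after $\tau^i$ are exactly those of $J$. A *selection* $y$ gives each outage $J$ of each unit $i\in M$ a weight $y_{iJ}\ge0$, with $\sum_Jy_{iJ}\le1$ for every $i$. Its *size* and its *load* are

$$|y|=\sum_{i,J}y_{iJ},\qquad \Lambda_y(s)=\sum_i\sum_{J\ni s}P^iy_{iJ}.$$

Every load is nondecreasing on $[1,t]$ and nonincreasing on $[t,T]$.

**Lemma 1.** *The maximum size of a selection with $\Lambda_y\le r$ is $|M|-\lambda_t(M)$. The maximum size of an integral one is $|M|-\alpha_t(M)$.*

*Proof* Given $y$, assign weight $y_{iJ}$ to the schedule of $i$ defined by $J$. Assign the remaining weight of each unit of $\mathcal N$ to its schedule that is always up after $\tau^i$. Then (5) reads $\Lambda_y\le r$, and $\sum_{i\in M}x^i_t=|M|-|y|$.

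Conversely, decompose a point of $Q$ into schedules. In each schedule, set the unit up at all periods after $\tau^i$, except in the down run containing $t$ if $i\in M$ and there is such a run. This deletes down runs or shortens the one containing period 1. Every new up run contains an old up run or period $T$. The result is therefore a schedule. Production has not decreased and $x^i_t$ is unchanged for $i\in M$, so we obtain the required selection.

Both constructions preserve integrality. □

Consider the example of Bendotti et al (2018, Section 3), with powers $(20,12,12,12,12,8)$ and demands $(50,55,35,55,35)$. The reserves are $(26,21,41,21,41)$. Let $t=3$, and let $M$ consist of the four units of power 12, whose minimum down-time is 2. Every outage contains period 2 or period 4, and each of these periods accommodates only one unit. Hence $\alpha_3(M)=2$. A fractional selection can share a weight of $41/12$ equally between $[2,3]$ and $[3,4]$, which saturates period 3. Thus $\lambda_3(M)=7/12$, and the depth is $17/12$.

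In contrast, static up-set inequalities always have depth less than 1. Indeed, if $\sum_{i\in M}x^i_t\le\overline\alpha_t(M)-1$, then $M$ produces no more than its $\overline\alpha_t(M)-1$ largest units, and (5) fails. So $\overline\alpha_t(M)\le\lceil\lambda_t(M)\rceil\le\alpha_t(M)$.

## 3 Upper bound on the depth

We first give a technical lemma for units of similar power.

**Lemma 2.** *Let $R\ge1$ be an integer, and let $y$ be a selection on at most $2^R$ units with powers in $(p/2,p]$. One can compute in polynomial time an integral selection $z$ on these units such that $|z|\ge|y|-16R-5$ and*

$$\Lambda_z(s)\le\Lambda_y(s)-p\quad\text{whenever }\Lambda_z(s)>0.$$

*Proof* Call a unit *fractional* if its weights are not all integers. While there are $f\ge2$ fractional units, we perform the following round on them, leaving the other units unchanged.

Let $\Lambda\le fp$ be their load. Give period $s$ the label $\max\{1,\lceil\Lambda(s)/(4p)\rceil\}$, which is at most $\lceil f/4\rceil$. In each of $[1,t]$ and $[t,T]$, and for each label occurring there, mark the period with that label nearest to $t$. As $t$ is marked on both sides, the number of marked periods is at most $2\lceil f/4\rceil-1\le(f+1)/2$.

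Consider the polytope of selections on these $f$ units whose load is at most $\Lambda$ at the marked periods. Replace the current weights by a vertex of maximum size, and let $\Lambda'$ be its load. The size does not decrease. For any $s$, let $s'$ be the marked period on the same side with the same label. Since $s'$ lies between $s$ and $t$,

$$\Lambda'(s)\le\Lambda'(s')\le\Lambda(s')\le\Lambda(s)+4p.$$

The polytope is a product of $f$ simplices cut by at most $(f+1)/2$ half-spaces. Its vertices lie in faces of the product of dimension at most $(f+1)/2$. So at most $(f+1)/2$ units remain fractional.

Each round at least halves $f-1$. After at most $R$ rounds, at most one fractional unit is left, and we discard it. We obtain an integral selection of size at least $|y|-1$ and load at most $\Lambda_y+4pR$.

Now delete the $8R+2$ outages that start first, then the $8R+2$ remaining outages that end last (or all of them, if there are fewer). This defines $z$. If a period $s\le t$ lies in a surviving outage, then it lies in all $8R+2$ outages of the first deleted group. Its load has thus dropped by at least $(8R+2)p/2=4pR+p$. For $s\ge t$, the same holds with the second group. □

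**Theorem 1.** *Consider a reliable instance and a set $M$ of at least two units. Let $R=\lceil\log|M|\rceil$, and let $\rho$ be the ratio of the largest to the smallest power in $M$. Then*

$$\alpha_t(M)\le\lambda_t(M)+(16R+5)\min\{2R,\ 1+\log\rho\}.\tag{7}$$

*A feasible solution with at most this many units of $M$ up at $t$ can be computed in polynomial time.*

*Proof* Let $y$ be a selection of maximum size with $\Lambda_y\le r$. It is found by linear programming, since each unit has at most $T^2$ outages. Let $P$ be the largest power in $M$.

Call a unit of $M$ *light* if its power is at most $4^{-R}P$. The light units have total power at most $2^{-R}P$. Split the other units into classes with powers in $(p/2,p]$, for $p=P,P/2,\dots,P/2^{2R-1}$. At most $\min\{2R,1+\log\rho\}$ classes are nonempty.

Apply Lemma 2 to the restriction of $y$ to each class. Then give an arbitrary outage to every light unit that has one. The resulting integral selection has the size required by (7). It remains to bound its load at a period $s$.

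- **Case 1**: every chosen outage containing $s$ belongs to a unit of power at most $2^{-R}P$. The load is then at most $P$, and $P\le r_s$ by reliability.
- **Case 2**: one of them belongs to a unit of larger power. The class of this unit has $p>2^{-R}P$, and its load at $s$ has dropped by at least $p$. No class has increased its load. The total is thus at most $\Lambda_y(s)-p+2^{-R}P\le r_s$.

Lemma 1 concludes the proof. □

The bound extends to the *interval up-set inequalities* of Bendotti et al (2018). For $i\in M$ and $0\le t_1-t_0\le L^i$, they read

$$\max_{t\in[t_0,t_1]}\alpha_t(M)+\sum_{s=t_0+1}^{t_1}u^i_s\le x^i_{t_1}+\sum_{j\in M\setminus\{i\}}\Big(x^j_{t_0}+\sum_{s=t_0+1}^{t_1}u^j_s\Big).$$

**Corollary 1.** *In a reliable instance, a point of $Q$ violates any interval up-set inequality by at most $O(\log^2n)$.*

*Proof* Let $t$ attain the maximum. Every schedule, hence every point of $Q$, satisfies $\sum_{s=t_0+1}^{t_1}u^i_s\le x^i_{t_1}$ and $x^j_t\le x^j_{t_0}+\sum_{s=t_0+1}^{t_1}u^j_s$. The violation is therefore at most $\alpha_t(M)-\sum_{j\in M\setminus\{i\}}x^j_t\le\alpha_t(M)-\lambda_t(M)+1$. □

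## 4 Deep up-set inequalities

Bound (7) has one logarithmic factor for the number of power classes and one for the loss in each class. We show that both are needed, and that they multiply. In the constructions, time is translated so that $t=0$.

### 4.1 Stacking blocks

A *block* consists of $m$ units and a capacity function $c:\mathbb Z\to\{0,\dots,m\}$ with $c(0)=m$. Unit $j$ has a down-time $\ell^j$, and possibly a *release date* $\theta^j\in(-\ell^j,0]$. A *position* of $j$ is an interval of exactly $\ell^j$ periods that contains 0 and no period before $\theta^j$.

A *placement* gives a position to every unit. If $N(s)$ counts the positions containing $s$, its *overload* is $\max_s(N(s)-c(s))\ge0$. The *defect* of the block is the least overload of a placement. The block is *fractionally feasible* if some random placement has $\mathbb E\,N(s)\le c(s)$ for all $s$.

Let $H=\max_j\ell^j$. All positions lie in $(-H,H)$, so we may set $c=0$ outside this interval.

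**Lemma 3.** *Given a block and an integer $K\ge1$, one can construct, in time polynomial in $m$, $H$ and $3^K$, a reliable instance with $Km+2\cdot3^{K-1}$ units and powers in $\{1,3,\dots,3^{K-1}\}$, such that:*

(i) *if the block is fractionally feasible, then $\lambda_0(\mathcal N)=0$;*

(ii) *if its defect is 0, then $\alpha_0(\mathcal N)=0$;*

(iii) *if its defect is $G$, then $\alpha_0(\mathcal N)\ge KG/3$.*

*The initial conditions only hold units up. There are none if the block has no release dates.*

*Proof* Set $p_q=3^{K-q}$, $o_q=(2q-1)H$, $\gamma_q=2qH$ and $E=2\gamma_K+1$. The horizon is $[-E,E]$, and the minimum up-times are arbitrary.

For $q=1,\dots,K$, create a *copy* $q$ of the block. Its unit $j$ has power $p_q$ and minimum down-time $\ell^j+2o_q<E$. If $j$ has a release date, this unit is held up at all periods before $\theta^j-o_q$. Define

$$c_q(s)=m\ \text{ for }|s|\le o_q,\qquad c_q(\pm(o_q+s))=c(\pm s)\ \text{ for }s>0.$$

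Thus $c_q(s)=0$ for $|s|\ge\gamma_q$. Add $2p_1$ *ballast* units of power 1 and minimum down-time $E$. Set $D_0=0$, and choose the other demands, which are nonnegative, so that

$$r_s=p_1+\sum_qp_qc_q(s)\qquad(s\ne0).$$

The instance is reliable, since $p_1$ is the largest power.

(i), (ii): A position $[-v,w]$ of the block *widens* to the outage $[-v-o_q,w+o_q]$ in copy $q$. Use the widened (random) placement in every copy. Give the outage $(-E,0]$ to half of the ballast and $[0,E)$ to the other half. This selection has size $|\mathcal N|$ and load at most $r$.

(iii): Assume $G>0$. Take a feasible solution, and let $U$ be the set of units that are up at 0. For any other unit, the down run through 0 is at least as long as its minimum down-time. This also holds if the run reaches an end of the horizon, as it then has more than $E$ periods. Inside this run, choose an interval containing 0 whose length is exactly the minimum down-time.

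Give intervals to the units of $U$ too: a widened position for a unit of a copy, and $[0,E)$ for a ballast unit. Let $N_q(s)$ and $N_{\rm b}(s)$ count the intervals containing $s$ in copy $q$ and in the ballast. For $s\neq0$, the total load minus the reserve is

$$\Delta(s)=\big(N_{\rm b}(s)-p_1\big)+\sum_qp_q\big(N_q(s)-c_q(s)\big).$$

The interval $[-v,w]$ of unit $j$ in copy $q$ satisfies $(v-o_q)+(w-o_q)=\ell^j-1$. Clipping both terms to $[0,\ell^j-1]$ preserves their sum and gives a position of $j$ in the block. Outside $[-o_q,o_q]$, the widening of this position is contained in $[-v,w]$. By definition of the defect, there is a period $s_q$ with

$$o_q<|s_q|<\gamma_q\quad\text{and}\quad N_q(s_q)-c_q(s_q)\ge G.$$

Define two *pairs of level $q$*, namely $\{-\gamma_q,\gamma_q\}$ and $\{s_q,-\operatorname{sign}(s_q)\gamma_q\}$. Each pair has one negative and one positive period. Consider

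$$Z=\sum_{q=1}^K\frac1{p_q}\sum_{\pi\text{ of level }q}\ \sum_{s\in\pi}\Delta(s).$$

We first show that $Z\ge KG$. Each ballast interval contains $[-\gamma_K,0]$ or $[0,\gamma_K]$, so it meets every pair. The ballast term thus contributes at least 0.

Now fix a copy $q$. Each of its intervals contains $[-o_q,0]$ or $[0,o_q]$, so it meets every pair of lower level. Let $f$ be the number of its intervals that do not contain $[-\gamma_{q-1},\gamma_{q-1}]$. Such an interval has $\min(v,w)<o_q-H$, hence $\max(v,w)>o_q+H=\gamma_q$. The sum of $N_q-c_q$ over a pair is therefore:

- at least 0 for pairs of higher level, where $c_q=0$;
- at least $f$ and at least $G$, respectively, for the two pairs of level $q$;
- at least $-f$ for pairs of lower level, where $c_q=m$.

Copy $q$ contributes at least $G+f-2f\sum_{q'<q}3^{q'-q}\ge G$. Hence $Z\ge KG$.

We next show that $Z\le3|U|$. Without the intervals of $U$, feasibility would give $\Delta\le0$. The interval of a unit of $U$ in copy $q$ lies in $(-\gamma_q,\gamma_q)$, so it adds at most $1+4\sum_{q'<q}3^{q'-q}<3$ to $Z$. A ballast unit of $U$ adds $2\sum_q1/p_q<3$. It follows that $KG\le3|U|$. □

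### 4.2 Switches

We now construct blocks with logarithmic defect. For integers $a<0<b$, let $\langle a,b\rangle$ denote a unit with down-time $b-a$ and release date $a$. Its positions are $[a+\delta,b+\delta)$, where the *delay* $\delta$ lies in $[0,-a]$. We say that it *frees* the periods of $[a,a+\delta)$ and *occupies* those of $[b,b+\delta)$.

Let $F(s)$ and $O(s)$ count the units that free and occupy $s$. If $N^0$ corresponds to zero delays, then $N(s)=N^0(s)-F(s)$ for $s<0$, and $N(s)=N^0(s)+O(s)$ for $s>0$. Capacities can thus be specified by *requirements*:

- $F(s)\ge\phi$, for $s<0$, stands for $c(s)=N^0(s)-\phi$;
- $O(s)\le\phi$, for $s>0$, stands for $c(s)=\min\{m,N^0(s)+\phi\}$.

Periods without a requirement have capacity $m$. Each requirement used below can be met on its own, so $c\ge0$. The overload of a placement is the largest violation of a requirement, or 0 if there is none.

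Let $h,k\ge1$ and $W=5^h$. Consider a *left zone* $[a,a+W)$ and a *right zone* $[b,b+W)$, with $a+W\le0<b$. For a binary word $\nu$ of length $|\nu|\le h$, set

$$A(\nu)=a+\sum_{i=1}^{|\nu|}(3-3\nu_i)5^{h-i},\qquad B(\nu)=b+\sum_{i=1}^{|\nu|}(4-2\nu_i)5^{h-i}.$$

The *$(h,k)$-switch* between the two zones consists of the $2^h-1$ units $\langle A(\nu),B(\nu)\rangle$ with $|\nu|<h$. Its *leaves* are the words of length $h$ with at most $k$ ones. The switch is *off* when all its delays are zero.

The next lemma says that a switch behaves like a fixed charge. Paying $k$ on the right yields $h$ on the left, while a smaller payment yields no more than itself.

**Lemma 4.** *Let $F$ and $O$ count the units of an $(h,k)$-switch only.*

(i) *There are delays, for which we say the switch is* on*, such that $F(A(\omega))\ge h$ and $O(B(\omega))\le k$ for every leaf $\omega$. With these delays, no period outside the two zones is freed or occupied.*

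(ii) *For any delays, some leaf $\omega$ satisfies $O(B(\omega))\ge\min\{k,F(A(\omega))\}$.*

*Proof* For $|\nu|<h$, let $S_\nu=5^{h-|\nu|-1}$. The intervals $[A(\nu),A(\nu)+5S_\nu)$ and $[B(\nu),B(\nu)+5S_\nu)$ lie in the zones. For a word $\omega$ of length $h$, the base-5 expansions give the following ranges.

| | $A(\omega)-A(\nu)$ | $B(\omega)-B(\nu)$ |
|---|---|---|
| $\omega$ begins with $\nu1$ | in $[0,S_\nu)$ | in $[2S_\nu,3S_\nu)$ |
| $\omega$ begins with $\nu0$ | in $[3S_\nu,4S_\nu)$ | in $[4S_\nu,5S_\nu)$ |
| $\omega$ does not begin with $\nu$ | outside $[0,5S_\nu)$ | outside $[0,5S_\nu)$ |

(i): Give unit $\nu$ the delay $4S_\nu$. Then $A(\omega)$ is freed by the $h$ proper prefixes of $\omega$. Period $B(\omega)$ is occupied exactly by the prefixes that are followed by a one.

(ii): Let $\delta_\nu$ be the delays. Build a word $\omega$ of length $h$ letter by letter: after the prefix $\nu$, append 1 if $\delta_\nu\ge3S_\nu$, and 0 otherwise. In the first case, $\nu$ occupies $B(\omega')$ for every leaf $\omega'$ beginning with $\nu1$. In the second case, $\nu$ does not free $A(\omega)$.

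If $\omega$ has at least $k$ ones, replace all letters after the $k$-th one by zeros. This gives a leaf $\omega'$ with $O(B(\omega'))\ge k$.

Otherwise $\omega$ is a leaf. We claim that every unit $\nu$ that frees $A(\omega)$ also occupies $B(\omega)$. If $\nu$ is a prefix of $\omega$, this follows from the construction.

If it is not, let $i$ be the first index at which $\nu$ and $\omega$ differ. Since $A(\nu)\le A(\omega)$, we have $\nu_i=1$ and $\omega_i=0$. Hence $B(\nu)<B(\omega)$. Moreover, the base-5 digits of $B(\nu)-A(\nu)-(b-a)$ are the numbers $1+\nu_j$, followed by zeros, and likewise for $\omega$. Comparing the $i$-th digits gives $B(\omega)-A(\omega)<B(\nu)-A(\nu)$. Therefore

$$0<B(\omega)-B(\nu)<A(\omega)-A(\nu)<\delta_\nu,$$

which proves the claim. □

### 4.3 Worst-case depth

**Theorem 2.** *Among reliable instances with at most $n$ units, power ratio at most $\rho$, and initial conditions allowed, the largest depth of an up-set inequality is*

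$$\Theta\big(\log n\cdot\log(2\min\{n,\rho\})\big),$$

*uniformly for $n\ge2^{12}$ and $\rho\ge1$. The lower bound persists if $Q$ is strengthened by all inequalities valid for the knapsack polytopes defined by the individual constraints (5).*

*Proof* The upper bound is Theorem 1.

Let $g=\lfloor(\log n)/12\rfloor$. Consider the block formed by one $(6g,2g)$-switch, with requirements $F(A(\omega))\ge3g$ and $O(B(\omega))\le g$ for every leaf $\omega$. It has fewer than $\sqrt n$ units. It is fractionally feasible: take the switch on or off, each with probability $1/2$.

For any placement, the leaf of Lemma 4 (ii) satisfies either $O(B(\omega))\ge2g$ or $F(A(\omega))\le O(B(\omega))<2g$. So the defect is at least $g$.

Apply Lemma 3 with $K=1+\lfloor\log_3\min\{\rho,\sqrt n\}\rfloor$. The instance has at most $(K+2)\sqrt n\le n$ units and power ratio at most $\rho$. It satisfies $\lambda_0(\mathcal N)=0$ and $\alpha_0(\mathcal N)\ge Kg/3$.

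Finally, consider the point of $Q$ built in Lemma 3 (i), at any period $s$. Its ballast coordinates are integral. In copy $q$, the vector $(1-x^j_s)_j$ lies in the integral polytope $\{z\in[0,1]^m:\sum_jz_j\le c_q(s)\}$. Any choice of one vertex of each of these polytopes, together with the ballast, meets the demand $D_s$. Hence $x_s$ lies in the knapsack polytope of period $s$. □

## 5 Complexity of approximating the rank

We now show that, unless P = NP, no polynomial algorithm improves on the order of the error in Theorem 1.

**Theorem 3.** *There is a constant $\kappa>0$ such that, for reliable instances with initial conditions, it is strongly NP-hard to distinguish $\alpha_t(\mathcal N)=0$ from $\alpha_t(\mathcal N)\ge\kappa\log^2n$. If moreover all powers equal 1, it is strongly NP-hard to distinguish $\alpha_t(\mathcal N)=0$ from $\alpha_t(\mathcal N)\ge\kappa\log n$.*

*Proof* Satisfiability is NP-complete when each clause has at most three literals and each literal occurs at most twice (Papadimitriou 1994, Proposition 9.3). Consider such a formula of size $\sigma\ge2$, and set $g=\lceil\log\sigma\rceil$. We construct a block whose defect is 0 if the formula is satisfiable, and greater than $g$ otherwise.

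*Zones.* All zones have length $W=5^{46g}$. Each variable has a left zone, each clause has a right zone, and each literal has one of each. If there are $z$ right zones, they start at $2W,4W,\dots,2zW$. Set $\Gamma=2(z+1)W$. The left zones start at $-2\Gamma,-4\Gamma,\dots$

*Units.* A *link* from the left zone starting at $a$ to the right zone starting at $b$ is a unit $\langle a-W,b\rangle$. It is *open* when its delay is $2W$. An open link frees its whole left zone and occupies its whole right zone. It affects no other zone and does not occupy $\Gamma$. The block consists of:

- a $(46g,5g)$-switch between the two zones of each literal;
- $5g$ links from each variable to the right zone of each of its two literals;
- $23g$ links from the left zone of each literal to each clause containing it.

*Requirements.* We impose:

(a) $F\ge5g$ at the first period of the zone of each variable;

(b) $F(A(\omega))\ge23g\,o$ and $O(B(\omega))\le5g$ for each leaf $\omega$ of the switch of a literal with $o\le2$ occurrences;

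(c) $O\le23g(|C|-1)$ at the first period of the zone of each clause $C$;

(d) $O(\Gamma)\le0$.

Suppose a satisfying assignment is given. Turn on the switches of the true literals. For each false literal, open the links entering its right zone and those leaving its left zone. Give all other units delay zero.

Each variable has $5g$ open links, so (a) holds. Requirement (b) is met by the switch for a true literal, and by the links for a false one. Each clause has a true literal, so (c) holds. No unit occupies $\Gamma$. The defect is thus 0.

Conversely, suppose a placement has overload at most $g$. We use two facts.

1. A link that frees a period of its own left zone has delay greater than $W$. It therefore occupies its whole right zone.
2. A unit that frees a period of a left zone other than its own has delay greater than $2\Gamma-W>\Gamma$. It therefore occupies $\Gamma$. By (d), there are at most $g$ such units.

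The first period of the zone of a variable is freed by at least $4g$ units. By fact 2, at least $3g$ of them are links of that variable. More than $g$ of these lead to the same literal. Set one such literal to false, and its negation to true. This defines an assignment.

Consider a false literal with $o$ occurrences. By fact 1, more than $g$ links occupy its whole right zone. At each leaf, at most $6g$ units occupy $B(\omega)$, so fewer than $5g$ of them belong to its switch. By Lemma 4 (ii), there is a leaf $\omega$ such that fewer than $5g$ units of this switch free $A(\omega)$.

In total, $A(\omega)$ is freed by at least $23g\,o-g$ units, and at most $g$ of them come from other zones. So all but at most $7g$ of the $23g\,o$ links leaving this zone free $A(\omega)$. By fact 1, at least $16g$ of these links occupy the zone of each clause containing the literal.

If all literals of a clause $C$ were false, (c) would be violated by at least

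$$16g|C|-23g(|C|-1)=23g-7g|C|\ge2g,$$

a contradiction. The formula is therefore satisfiable.

The number of units and the down-times of the block are polynomial in $\sigma$. Apply Lemma 3 with $K=g$. The resulting instance has polynomial size and polynomially bounded data, so $\log n=O(g)$. Its rank $\alpha_0(\mathcal N)$ is 0 if the formula is satisfiable, and at least $g^2/3$ otherwise. With $K=1$, all powers equal 1, and the rank is either 0 or at least $g/3$. □

Consequently, unless P = NP, every relaxation that can be constructed and solved in polynomial time is cut to depth $\Omega(\log^2n)$ by an up-set inequality on some of these instances.

## 6 Instances without initial conditions

### 6.1 Few distinct minimum down-times

Without initial conditions, there is a bound that does not depend on $n$ and does not require reliability.

**Theorem 4.** *In an instance without initial conditions, if the units of $M$ have $d\ge1$ distinct minimum down-times, then $\alpha_t(M)<\lambda_t(M)+2d$. Over all such instances, reliable or not, the constant $2d$ is best possible.*

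*Proof* Take a selection of maximum size with load at most $r$. Restrict it to the units with one minimum down-time $\ell$, and let $\mu$ be the size of this restriction. It suffices to find an integral selection on these units with size greater than $\mu-2$ and no larger load.

Replace each outage by an interval of exactly $\ell$ integers containing $t$. A longer outage is shortened. A shorter one contains 1 or $T$, and is extended outside the horizon. The new load $\Lambda$ is no larger on $\mathcal T$. The intersection of any of these intervals with $\mathcal T$ is an outage for every unit under consideration.

Sort the intervals by starting time. In this order, allot to them consecutive half-open segments, of lengths $P^iy_{iJ}$, of the real interval $[0,V)$, where $V=\Lambda(t)$. Let $J(v)$ be the interval whose segment contains $v$. As all intervals have the same length, the set $\{v:s\in J(v)\}$ is $[0,\Lambda(s))$ for $s\le t$, and $[V-\Lambda(s),V)$ for $s\ge t$.

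Let $q=\lfloor\mu\rfloor$. If $q\le1$, select nothing. Otherwise, let $P_1\le\dots\le P_q$ be the $q$ smallest powers among these units, and set $V_j=P_1+\dots+P_j$. Then $V_q\le V$. For $j<q$, give the $j$-th unit the outage $J(V_j)\cap\mathcal T$.

For $s\le t$, the units down at $s$ are those with $V_j<\Lambda(s)$, so their load is at most $\Lambda(s)$. For $s\ge t$, if $j$ is the first unit down at $s$, their load is

$$P_j+\dots+P_{q-1}\le P_{j+1}+\dots+P_q\le V-V_j\le\Lambda(s).$$

Since $q-1>\mu-2$, the bound follows.

For sharpness, take the horizon $[-d,d]$ and $0<\varepsilon\le1/4$. For $j=1,\dots,d$, take two units of power $\varepsilon^j$ and minimum down-time $2j$. Set $D_0=0$ and $r_{\pm j}=(1-\varepsilon)\varepsilon^j$. Every outage of these two units contains $j$ or $-j$, so $\alpha_0(\mathcal N)=2d$.

Now give one of them the outage $[-j,j-1]$ and the other $[-j+1,j]$, each with weight $1-4\varepsilon$. The load at $\pm j$ is at most $\varepsilon^j\big(1-4\varepsilon+2\varepsilon/(1-\varepsilon)\big)\le r_{\pm j}$. Hence $\lambda_0(\mathcal N)\le8d\varepsilon$. □

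In this example, the depth approaches $n$. Reliability therefore cannot be dropped from Theorem 1.

### 6.2 Lower bounds for full-dimensional polytopes

**Theorem 5.** *Consider reliable instances without initial conditions.*

(i) *For infinitely many $n$, some up-set inequality has depth $\Omega\big(\log^{3/2}n/\sqrt{\log\log n}\big)$.*

(ii) *For some $\kappa>0$, it is strongly NP-hard to distinguish $\alpha_t(\mathcal N)=0$ from $\alpha_t(\mathcal N)\ge\kappa\log n$.*

*Proof* Let $(a_i)$, $(b_i)$ and $(v_j)$ be three lists of $m\ge2$ positive integers. Call a triple $(i,i',j)$ *legal* if $v_j\le a_i+b_{i'}$. A *matching* is a set of legal triples using each entry of each list at most once. Define a block without release dates by

$$\ell^j=v_j+1,\qquad c(-s)=|\{i:a_i\ge s\}|,\qquad c(s)=|\{i:b_i\ge s\}|\qquad(s\ge0).$$

For a legal triple, unit $j$ has a position inside $[-a_i,b_{i'}]$. So a perfect matching gives defect 0, and a fractional perfect matching makes the block fractionally feasible.

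Conversely, consider a placement with overload $g$, and assume $a_1\ge\dots\ge a_m$. At most $i-1+g$ positions start before $-a_i$. For $i\le m-g$, the unit with the $(i+g)$-th earliest start can thus be assigned the entry $a_i$. The same argument applies on the right, so there is a matching of size at least $m-2g$.

Apply Lemma 3 to this block with $K=\lceil\log m\rceil$, so that $\log n=\Theta(\log m)$.

(i): For every $q\ge1$, Ripatti (2026, Section 2, Theorem 3, and equation (10)) constructs lists of $m$ integer starts, durations and ends, with $\log m=\Theta(q^2\log q)$ as $q\to\infty$. The triples with start + duration $\le$ end have a fractional perfect matching, but no matching of size greater than $m-q$. For a large integer $Y$, take $a=Y-\text{start}$, $b=Y+\text{end}$ and $v=2Y+\text{duration}$. The block is fractionally feasible and has defect at least $q/2$. The depth is thus at least $Kq/6$, where $q=\Theta(\sqrt{\log n/\log\log n})$.

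(ii): When $\sum v_j=\sum a_i+\sum b_i$, deciding whether a perfect matching exists is Numerical Matching with Target Sums, which is strongly NP-complete (Garey and Johnson 1979, problem SP17). The rank is 0 if there is a perfect matching, and at least $K/3$ otherwise. □

## 7 Conclusion

Static up-set inequalities cut the linear relaxation of the MUCP by less than one unit. With the true rank, on reliable instances with initial conditions, the worst-case depth is $\Theta(\log^2n)$, and $\Theta(\log n)$ for equal powers. In both cases, linear programming approximates the rank with the best possible order of worst-case error, unless P = NP. These results are asymptotic and their constants are large. For fleets of realistic size without initial conditions, Theorem 4 is the more informative bound.

We have not determined the worst-case depth for reliable instances without initial conditions. It lies between $\Omega(\log^{3/2}n/\sqrt{\log\log n})$ and $O(\log^2n)$. By the proof of Theorem 5, any better lower bound on the gap of the three-list matching problem would transfer to up-set inequalities, multiplied by a factor of order $\log n$.
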